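# On the Generalization Error Attainable in Polynomial Time for Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Girosi bounded the error of a Gaussian Radial Basis Function network trained on $l$ examples in $k$ dimensions, for an arbitrary input distribution and assuming that the network can be trained exactly. We ask what error can be guaranteed, for the same targets, in time polynomial in $k$ and $l$. Up to logarithms, kernel methods give $l^{-1/2}$, and we show that unlimited computation gives $\min\{l^{-1/2},\,k^{1/3}l^{-2/3}\}$. Our main result is a polynomial-time learner whose error, again up to logarithms, is

$$\min\{l^{-1/2},\ l^{-3/5}+k^{1/3}l^{-2/3}\}.$$

Under the hypergraphic planted clique conjecture, the exponent of this rate is optimal whenever $k$ is a fixed positive power of $l$. For $k\ge l^{1/5}$ it is optimal unconditionally.

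## 1 Introduction

A learner who infers a function from examples is limited by the size of its hypothesis, by the amount of data, and by the time it can spend. Niyogi and Girosi [22] studied the first two limits together. Their targets are signed superpositions of Gaussians of a fixed width, and their hypotheses are networks of $n$ such Gaussians with movable centers. With the best choice of $n$, their bound on the generalization error is of order $(k\ln l/l)^{1/3}$. It concerns the global minimum of a non-convex problem, which they point out may be intractable.

Their setting has a special feature. The Gaussian is a positive definite kernel, so all their targets lie in one ball of a reproducing kernel Hilbert space. Kernel ridge regression therefore learns them in polynomial time, with error $O(l^{-1/2})$, in every dimension and under every input distribution [21]. Whatever the difficulty of training, it cannot make this problem unlearnable. It can only change the rate. This suggests the following question.

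*Suppose the target is a superposition of Gaussians, nothing is known about the inputs, and only polynomial time is available. Can one do better than a kernel method? Can one do as well as a learner who is free to search over all positions of the centers?*

When the dimension is a small power of the sample size, we answer the first question positively and, under a standard conjecture, the second negatively. Between the kernel exponent $1/2$ and the statistical exponent, which is close to $2/3$, lies a computational exponent equal to $3/5$. We know of no earlier learner for this class that runs in time polynomial in both $k$ and $l$ and improves on the exponent $1/2$.

Section 2 defines the learners that we compare, and section 3 gives the class of targets and the hardness assumption. Section 4 states the results. Section 5 comments on them and on earlier work, section 6 works out the exponents, and section 7 concludes. All proofs are in the appendices.

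## 2 Definitions and Statement of the Problem

### 2.1 Examples and Generalization Error

The data $(x_1,y_1),\dots,(x_l,y_l)$ are drawn independently from an unknown distribution $P$ on $\mathbb R^k\times[-1,1]$. The regression function is $f_0(x)=E[y\mid x]$. A learner turns the data into a function $\hat f$, whose generalization error is $\|\hat f-f_0\|^2_{L^2(P)}$. Given a class $\mathcal F$ of targets, we judge a learner by

$$\mathrm{Err}(k,l)=\sup_{P:\ f_0\in\mathcal F}\ E\,\|\hat f-f_0\|^2_{L^2(P)} .$$

The expectation is over the data and any randomness of the learner. The distribution of $x$ is unrestricted, and its support may be unbounded.

### 2.2 Linear and Polynomial-Time Learners

A learner is *linear* if $\hat f(x)=\sum_i y_i\,\omega_i(x;x_1,\dots,x_l)$ for some functions $\omega_i$. Kernel smoothers, kernel ridge regression and least squares with fixed centers are linear, provided their centers and tuning parameters are chosen without the labels.

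A learner is *polynomial-time* if it runs in time polynomial in $k$ and $l$ and returns a function that can be evaluated in such time. It may be randomized, and its output need not be a network.

We count operations on real numbers. Elementary functions and the diagonalization of symmetric matrices are allowed at polynomial cost. Our hardness reduction needs only rational arithmetic, so it applies both in this model and in the Turing model, with the conjecture below read in the same model as the learner.

## 3 The Problem for Radial Basis Functions

Let $G(x)=e^{-|x|^2/2}$ and $G_t(x)=G(x-t)$. The class of targets in [22] is

$$\mathcal F=\Big\{\int G_t\,d\lambda(t)\ :\ \lambda\text{ a signed measure on }\mathbb R^k,\ |\lambda|(\mathbb R^k)\le1\Big\}.$$

We have set the height of $G$, the bound on $\lambda$ and the bound on $y$ to one, which affects only constants. The width of $G$ is immaterial, because $P$ can be rescaled.

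Let $\mathcal B$ be the unit ball of the Hilbert space with reproducing kernel $G(x-t)$. Each $G_t$ has norm one in that space, so $\mathcal F\subset\mathcal B$.

Our hardness assumption concerns $p$-uniform hypergraphs on $N$ vertices. Under the *null* hypothesis, each set of $p$ vertices is an edge with probability $1/2$, independently. Under the *planted* hypothesis, we also choose $\kappa$ vertices uniformly at random and make all their $p$-subsets edges.

**Conjecture 3.1 (Hypergraphic planted clique [19, 26])** *For every fixed $p\ge3$ and $0<\gamma<1/2$, with $\kappa=\lfloor N^{1/2-\gamma}\rfloor$, no randomized polynomial-time test distinguishes the two hypotheses with both error probabilities tending to zero.*

This is slightly weaker than the formulation in [19], where the evidence for it is reviewed.

## 4 Main Result

Throughout, $k\ge1$, $l\ge3$, and $C$ denotes an absolute constant that may change from line to line.

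**Theorem 4.1**

*(a) There is a deterministic polynomial-time learner, returning a Gaussian network with at most $l$ nodes, for which*

$$\mathrm{Err}(k,l)\le C(\ln l)^6\,\min\Big\{l^{-1/2},\ \ l^{-3/5}+k^{1/3}l^{-2/3}\Big\}.$$

*(b) Assume Conjecture 3.1, and let $\alpha,\eta>0$. No polynomial-time learner satisfies $\mathrm{Err}(\lceil l^\alpha\rceil,l)\le l^{-3/5-\eta}$ for all large $l$.*

**Proof:** See appendix D. □

The next theorem gives the two rates with which this one should be compared. It uses no conjecture.

**Theorem 4.2**

*(a) Every learner has $\mathrm{Err}(k,l)\ge C^{-1}\min\{l^{-1/2},\,k^{1/3}l^{-2/3}\}$. Without a limit on time, some learner has $\mathrm{Err}(k,l)\le C\min\{l^{-1/2},\,(k\ln l)^{1/3}l^{-2/3}\}$.*

*(b) Every linear learner has $\mathrm{Err}(k,l)\ge C^{-1}l^{-1/2}$, in every dimension.*

**Proof:** See appendix E. □

## 5 Remarks

### 5.1 Observations on the Main Result

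- The price of polynomial time is the single term $l^{-3/5}$, which does not depend on the dimension.

- The learner never searches for centers. It solves a semidefinite program to denoise the labels, and then fits a network centered at the data points. The gain over linear methods comes entirely from choosing the weights nonlinearly. The output lies in $\mathcal B$, but need not obey the constraint of [22] on the sum of the absolute weights.

- The hard instances are simple. The inputs are Boolean vectors with a constant number of ones, the labels are $\pm1$, and the target is a network with $O(l^{1/5})$ nodes.

### 5.2 Extensions

- Part (b) of Theorem 4.1 needs $k$ to grow like a power of $l$. We have not determined the polynomial-time rate when $k$ is, for example, a power of $\ln l$.

- As in [22], we assume $f_0\in\mathcal F$. Our proof does not cover the excess risk over $\mathcal F$ when this assumption fails.

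- We have not optimized the logarithmic factor or the degree of the running time. A practical algorithm with the same exponent would be of interest.

### 5.3 Connections with Other Results

- Enlarging a non-convex class to a kernel ball is an established route to efficient distribution-free learning [24]. For ridge networks, Bach [2] compared classes of bounded variation with kernel balls and asked whether tractable relaxations can keep the statistical advantage of the former. Klusowski and Barron [15] give minimax bounds for such classes. Paying for a relaxation with additional data is the theme of [8].

- Efficient algorithms that exploit the structure of a shallow network usually assume a known or Gaussian input distribution [10, 14]. Barzilai [6] separates learned from fixed features without such an assumption, for a different class of binary targets.

- The relaxation in section D.2 is the Cauchy–Schwarz argument for tensors of order three, used by Barak and Moitra [4] and by Hopkins, Shi and Steurer [13]. Foster and Risteski [12] derived fast rates from such relaxations for low-rank tensor completion. Decomposing an arbitrary design into regular parts is in the spirit of semirandom refutation [1], and our recursion resembles the tensor-train construction [23]. The new step is Claim D.2, which reduces a Gaussian network on any set of inputs to well-conditioned tensors of order three.

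- Lower bounds for tensor estimation from Conjecture 3.1 appear in [16, 26]. Daniely, Linial and Shalev-Shwartz [9] obtained a trade-off between time and data using sparse Boolean inputs. We generate labels with the rejection sampling device of [7, 20]. A single planted clique would give only the exponent $2/3$ in our construction. We reach $3/5$ by hiding it among many cliques of our own.

## 6 Implications of the Theorem: The Exponents

### 6.1 Three Regimes of Dimension

Put $k=\lceil l^\alpha\rceil$. For each kind of learner, the table gives the supremum of the exponents $s$ such that $\mathrm{Err}\le l^{-s}$ can be achieved for all large $l$.

| | linear | polynomial time | unlimited time |
|---|---|---|---|
| $0<\alpha<1/5$ | $1/2$ | $3/5$ | $(2-\alpha)/3$ |
| $1/5\le\alpha<1/2$ | $1/2$ | $(2-\alpha)/3$ | $(2-\alpha)/3$ |
| $\alpha\ge1/2$ | $1/2$ | $1/2$ | $1/2$ |

Only the optimality of the entry $3/5$ depends on the conjecture. The bound of [22] corresponds to the exponent $(1-\alpha)/3$.

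In terms of sample complexity, error $\epsilon$ is reached in polynomial time from

$$\min\{\epsilon^{-2},\ \epsilon^{-5/3}+\sqrt k\,\epsilon^{-3/2}\}$$

examples, up to logarithms. Unlimited time removes the term $\epsilon^{-5/3}$.

### 6.2 Where the Exponent 3/5 Comes From

This subsection is an informal guide to appendix D.

The algorithm fixes a threshold $\tau$ and writes the target, on the sample, as a sum of two parts. The first lies in a known subspace of dimension about $\tau^{-2}$ and costs $1/(\tau^2l)$ to estimate. The second lies in a tractable convex set and costs about $\sqrt{\tau/l}+\tau\sqrt{k/l}$. For small $k$ the costs balance at $\tau=l^{-1/5}$, where both equal $l^{-3/5}$.

The lower bound uses $D$ possible inputs, one for each potential edge. An undetectable clique covers nearly $D^{1/2}$ of them, and a network of unit weight can take the value $D^{-1/4}$ there and zero on the others. Sharing the weight among nearly $D^{1/2}$ cliques gives a target of height $D^{-3/4}$ and squared norm about $D^{-3/2}$. Nearly $D^{3/2}$ labels at one input can be simulated from one bit of the hypergraph. Hence the error stays near $D^{-3/2}$ until $l\approx D^{5/2}$.

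## 7 Conclusion

For superpositions of Gaussians under arbitrary input distributions, polynomial time is enough to improve on kernel methods whenever $k=l^\alpha$ with $\alpha<1/2$. It is enough to reach the statistical limit, up to logarithms, when $\alpha\ge1/5$. For smaller positive $\alpha$ it gives the exponent $3/5$, and any better exponent would refute the hypergraphic planted clique conjecture.

## A Notations

- $L=\ln l$ and $\rho=\sqrt{2\ln l}$, so that $G(x)\le1/l$ when $|x|\ge\rho$.
- $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|$ is the operator norm.
- $\Pi_W$ is the orthogonal projection on $W$, and $\preceq$ is the semidefinite order.
- $\mathbf f=l^{-1/2}(f(x_1),\dots,f(x_l))$ for any function $f$, and $\mathbf y=l^{-1/2}(y_1,\dots,y_l)$.
- $g$ is a standard Gaussian vector in $\mathbb R^l$, and $\mathrm{wid}(\mathcal K)=E\sup_{v\in\mathcal K}\langle g,v\rangle$.
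- For an operator $\Sigma$ on $U_1\otimes U_2\otimes U_3$, we write $\Sigma_1,\Sigma_{12},\dots$ for its partial traces. The subscripts list the factors that are kept.

## B From the Sample to the Distribution

The following claim lets us measure all errors on the sample. Its proof uses the offset symmetrization of [17].

**Claim B.1** *If $f_0\in\mathcal B$ and a learner always returns $\hat f\in\mathcal B$, then*

$$E\|\hat f-f_0\|^2_{L^2(P)}\le3E|\hat{\mathbf f}-\mathbf f_0|^2+\frac{16\ln(l+1)}l .$$

**Proof:** Let $\Omega=\sup_{h\in\mathcal B}(\|h\|^2_{L^2(P)}-3|\mathbf h|^2)$. Since $(\hat f-f_0)/2\in\mathcal B$, it suffices to show that $E\Omega\le4\ln(l+1)/l$.

Introduce an independent sample $x_i'$ and write

$$h(x_i')^2-3h(x_i)^2=2\big(h(x_i')^2-h(x_i)^2\big)-h(x_i')^2-h(x_i)^2 .$$

Apply Jensen's inequality and exchange $x_i$ with $x_i'$ according to independent signs $\sigma_i$. This gives

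$$E\Omega\le\frac2l\,E\sup_{h\in\mathcal B}\sum_i(2\sigma_i-1)h(x_i)^2=\frac4l\,E\,\lambda_{\max}\Big(\sum_iA_i\Big).$$

Here $A_i$ is $\sigma_i-\frac12$ times the projection on the unit vector $G_{x_i}$, acting on a subspace of dimension $l+1$ that contains these vectors.

Condition on the inputs. Since $e^{-1/2}\cosh1<1$, we have $Ee^{A_i}\preceq I$. Independent symmetric random matrices satisfy $E\operatorname{tr}\exp\sum A_i\le\operatorname{tr}\exp\sum\ln Ee^{A_i}$ [25, Lemma 3.4]. The right side is at most $l+1$, so $E\lambda_{\max}(\sum A_i)\le\ln(l+1)$. □

## C An Inequality for Least Squares

**Claim C.1** *Condition on the inputs. Let $\mathcal V\subset\mathbb R^l$ be a subspace and $\mathcal K\subset\mathbb R^l$ a bounded symmetric set, both determined by the inputs. Suppose that $\mathbf f_0$ and an estimate $\tilde{\mathbf f}$ lie in $\mathcal V+\mathcal K$, and that $|\mathbf y-\tilde{\mathbf f}|^2\le|\mathbf y-\mathbf f_0|^2+1/l$. Then*

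$$E|\tilde{\mathbf f}-\mathbf f_0|^2\le C\Big(\frac{1+\dim\mathcal V}l+\frac{\mathrm{wid}(\mathcal K)}{\sqrt l}\Big).$$

**Proof:** Put $\xi=\mathbf y-\mathbf f_0$, $\Delta=\tilde{\mathbf f}-\mathbf f_0$ and $h(z)=\sup_{v\in\mathcal K}\langle\Pi_{\mathcal V^\perp}z,v\rangle$. Then

$$|\Delta|^2\le2\langle\xi,\Delta\rangle+1/l\le2|\Pi_{\mathcal V}\xi|\,|\Delta|+4h(\xi)+1/l,$$

and therefore $|\Delta|^2\le4|\Pi_{\mathcal V}\xi|^2+8h(\xi)+2/l$.

The coordinates of $\sqrt l\,\xi$ are independent and centered, have variance at most one, and lie in $[-2,2]$. Hence $E|\Pi_{\mathcal V}\xi|^2\le\dim\mathcal V/l$. Each coordinate is dominated in the convex order by twice a random sign, and so by $\sqrt{2\pi}\,g_i$. Thus $Eh(\xi)\le\sqrt{2\pi/l}\,Eh(g)$. Finally, $Eh(g)\le\mathrm{wid}(\mathcal K)$ by Jensen's inequality. □

For example, take $\mathcal V=0$ and $\mathcal K=\{\mathbf f:f\in\mathcal B\}$. The width of $\mathcal K$ is the expected Hilbert norm of $l^{-1/2}\sum g_iG_{x_i}$, which is at most one. By Claims B.1 and C.1, least squares over $\mathcal B$, solved to accuracy $1/l$, has

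$$\mathrm{Err}(k,l)\le Cl^{-1/2}.\tag{1}$$

This minimization can be restricted to the span of the $G_{x_i}$ and takes polynomial time.

## D Proof of the Main Theorem

The proof has four parts. The first decomposes the Gaussian on the sample into tensors of order three. The second relaxes these tensors to a tractable convex set. The third assembles the learner and proves (a), and the fourth proves (b).

By (1), part (a) needs proof only for $k\le\sqrt l$. We assume this in the first three parts and set

$$\tau=\min\{l^{-1/5},(kl)^{-1/6}\},\qquad\text{so that}\quad l^{-1/4}\le\tau<1 .$$

### D.1 Decomposing the Gaussian

We first localize the problem by the ball-growing method (see [18]).

**Claim D.1** *In polynomial time the inputs can be partitioned into clusters with two properties. Each cluster lies within distance $R=2\rho\log_2l$ of one of its points, called its origin. Every $t\in\mathbb R^k$ is within distance $\rho$ of at most $1+\log_2l$ clusters.*

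**Proof:** We proceed in rounds, counting inputs with multiplicity. At the start of a round all unassigned inputs are active.

Pick an active input, and let $n_j$ be the number of active inputs within distance $2\rho j$ of it. Take the least $j\ge0$ with $n_{j+1}\le2n_j$. It satisfies $j\le\log_2l$. Make a cluster of these $n_j$ inputs and deactivate all $n_{j+1}$. Repeat until no input is active.

Each round assigns at least half of the remaining inputs, so there are at most $1+\log_2l$ rounds. Clusters of the same round are more than $2\rho$ apart, so at most one of them is within $\rho$ of $t$. □

**Definitions/Notations**

A *piece* is a sequence $\psi=(\psi_1,\dots,\psi_l)$ in a product $U_1\otimes U_2\otimes U_3$ of Euclidean spaces, with $U_2=\mathbb R^k$ and $\dim U_3\le l$. Put $\Sigma=\sum_i\psi_i\psi_i^T$ and $d_1=\dim U_1$. The piece is *regular* if

$$\|\Sigma\|\le\tau^2,\qquad\|\Sigma_{12}\|\le\tau,\qquad d_1\|\Sigma_1\|\le2,\qquad d_1\le1/\tau.\tag{2}$$

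For a tensor $X$, write $\psi(X)=(\langle\psi_i,X\rangle)_{i\le l}$. A *unit product* is a tensor product of three vectors of norm at most one.

**Claim D.2** *From the inputs one can compute in polynomial time a subspace $\mathcal V\subset\mathbb R^l$ with $\dim\mathcal V\le CL^3/\tau^2$, a family of at most $ClL^4$ regular pieces, and a number $B\le CL^5$, with the following property. For every $t\in\mathbb R^k$, the vector $\mathbf G_t$ is the sum of*

- *an element of $\mathcal V$,*
- *at most $B$ vectors $\psi(X)$, with $\psi$ in the family and $X$ a unit product, and*
- *a vector of norm at most $1/l$.*

**Proof:** We treat each cluster separately. Let $J$ be its set of indices, and translate its origin to $0$. All sequences built for this cluster are zero outside $J$.

*Step 1: truncation.* Let $\bar x=x/|x|$, with $\bar 0=e_1$, and let $\varphi_q(x)=e^{-|x|^2/2}|x|^q/\sqrt{q!}$. Then

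$$G(x-t)=\sum_{q\ge0}\varphi_q(x)\varphi_q(t)\langle\bar x,\bar t\rangle^q .$$

The numbers $\varphi_q(x)^2$ are the Poisson probabilities with mean $|x|^2$, and $\sum_q2^q\varphi_q(x)^2=e^{|x|^2}$. Put $Q=\lceil(R^2+2L)/\ln2\rceil\le CL^3$. For $|x|\le R$ and every $t$, the Cauchy–Schwarz inequality bounds the terms with $q>Q$ by $(e^{R^2}2^{-Q})^{1/2}\le1/l$ in total. Call the sum of the other terms $G^Q(x,t)$.

*Step 2: adding one tensor factor at a time.* Set $z_0(x)=e_1$, and $z_j(x)=\bar x$ for $j\ge1$. Start from $W_{-1}=\mathbb R$ and $w_{-1}\equiv1$. For $j=0,\dots,Q$, define on $W_{j-1}\otimes\mathbb R^k$ the matrix

$$M_j=\frac1l\sum_{i\in J}\big(w_{j-1}(x_i)\otimes z_j(x_i)\big)\big(w_{j-1}(x_i)\otimes z_j(x_i)\big)^T .$$

Let $W_j$ be the span of its eigenvectors with eigenvalue greater than $\tau$. For every $x\in\mathbb R^k$, split

$$w_{j-1}(x)\otimes z_j(x)=w_j(x)+u_j(x),\qquad w_j(x)\in W_j,\quad u_j(x)\perp W_j .$$

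Since $|w_{j-1}|^2=|w_j|^2+|u_j|^2$, we have

$$|w_j(x)|\le1,\qquad\sum_j|u_j(x)|^2\le1,\qquad\dim W_j\le\frac{|J|}{l\tau}\quad(j\ge0).\tag{3}$$

By orthogonality,

$$\langle w_{j-1}(x),w_{j-1}(t)\rangle\langle z_j(x),z_j(t)\rangle=\langle w_j(x),w_j(t)\rangle+\langle u_j(x),w_{j-1}(t)\otimes z_j(t)\rangle .$$

Induction on $q$ now gives

$$\langle\bar x,\bar t\rangle^q=\langle w_q(x),w_q(t)\rangle+\sum_{j=0}^q\langle u_j(x),w_{j-1}(t)\otimes z_j(t)\rangle\langle\bar x,\bar t\rangle^{q-j}.$$

Define $v_j(x)=\bigoplus_{q=j}^Q\varphi_q(x)\,\bar x^{\otimes(q-j)}$, a vector of norm at most one. Summing over $q$ yields

$$G^Q(x,t)=\sum_{q=0}^Q\varphi_q(x)\varphi_q(t)\langle w_q(x),w_q(t)\rangle+\sum_{j=0}^Q\big\langle u_j(x)\otimes v_j(x),\ w_{j-1}(t)\otimes z_j(t)\otimes v_j(t)\big\rangle.\tag{4}$$

Put into $\mathcal V$ all vectors $(\varphi_q(x_i)\langle w_q(x_i),w\rangle)_{i\in J}$ with $0\le q\le Q$ and $w\in W_q$. This accounts for the first sum in (4). By (3), it uses at most $(Q+1)/\tau$ dimensions over all clusters.

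*Step 3: forming the pieces.* Let $M'_{j-1}=l^{-1}\sum_{i\in J}w_{j-1}(x_i)w_{j-1}(x_i)^T$. Its trace is at most one. For $j\ge1$ it is the restriction of $M_{j-1}$ to $W_{j-1}$, so its eigenvalues lie in $(\tau,1]$.

Split $W_{j-1}$ into at most $1+\log_2l$ *bands*, grouping the eigenvalues by the intervals $(2^{-s-1},2^{-s}]$. For $j=0$ use the single band $\mathbb R$. Every band $U_1$ satisfies

$$\dim U_1\le1/\tau,\qquad\dim U_1\cdot\|\Pi_{U_1}M'_{j-1}\Pi_{U_1}\|\le2.\tag{5}$$

For each $j$ and each band $U_1$, let $U_3=\mathrm{span}\{v_j(x_i):i\in J\}$ and

$$\chi_i=l^{-1/2}\big((\Pi_{U_1}\otimes I)u_j(x_i)\big)\otimes v_j(x_i),\qquad\Theta=\sum_{i\in J}\chi_i\chi_i^T .$$

Evaluate the second sum in (4) at the inputs of $J$ and multiply by $l^{-1/2}$. The result is the sum, over $j$ and the bands, of the vectors $\chi(X)$, where

$$X=\Pi_{U_1}w_{j-1}(t)\otimes z_j(t)\otimes\Pi_{U_3}v_j(t)$$

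is a unit product.

The matrix $l^{-1}\sum_{i\in J}u_j(x_i)u_j(x_i)^T$ is the part of $M_j$ with eigenvalues at most $\tau$. It is therefore dominated both by $\tau I$ and by $M_j$. Moreover $|v_j|\le1$, and the partial trace of $M_j$ over $\mathbb R^k$ is $M'_{j-1}$. Hence

$$\Theta_{12}\preceq\tau I,\qquad\Theta_1\preceq\Pi_{U_1}M'_{j-1}\Pi_{U_1}.\tag{6}$$

By (3), the traces of the matrices $\Theta$, summed over all clusters, all $j$ and all bands, total at most one.

*Step 4: removing the large eigenvalues.* Write $\chi_i=\chi_i'+\psi_i$, where $\chi_i'$ is the projection of $\chi_i$ on the eigenvectors of $\Theta$ with eigenvalue greater than $\tau^2$. The range of the map $X\mapsto\chi'(X)$ has dimension at most $\operatorname{tr}\Theta/\tau^2$. Add all these ranges to $\mathcal V$, at a total cost of at most $\tau^{-2}$ dimensions.

The matrix $\Sigma$ of the remaining piece $\psi$ satisfies $\Sigma\preceq\tau^2I$ and $\Sigma\preceq\Theta$. Partial traces preserve the semidefinite order, so (5) and (6) show that $\psi$ is regular.

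*Step 5: counting.* Each cluster has at most $(Q+1)(1+\log_2l)$ pieces. Given $t$, use (4) on the clusters within $\rho$ of $t$, and replace $G_t$ by zero on the others. This involves at most $B=(Q+1)(1+\log_2l)^2$ pieces. The error is at most $1/l$ at every input, so the error in $\mathbf G_t$ has norm at most $1/l$.

For the computation, store each $w_j(x_i)$ in an orthonormal basis of $W_j$. Then $M_j$ has order at most $k/\tau$. Coordinates for the $v_j(x_i)$ are obtained from their Gram matrix, whose entries are $\sum_{q=j}^Q\varphi_q(x_i)\varphi_q(x_{i'})\langle\bar x_i,\bar x_{i'}\rangle^{q-j}$. All the matrices that occur have order at most $kl/\tau$. □

### D.2 Relaxing the Unit Products

Use indices $a,b,c$ for orthonormal bases of $U_1,U_2,U_3$. View a tensor as a matrix with rows $(a,c)$ and columns $b$. For a matrix $Y$ on $U_1\otimes U_3$, define its partial transpose by $(Y^\Gamma)_{(a,c'),(a',c)}=Y_{(a,c),(a',c')}$.

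Let $\mathcal T$ be the set of tensors $X$ for which there are symmetric matrices $Y,Y'$ with

$$\begin{pmatrix}Y&X\\X^T&Y'\end{pmatrix}\succeq0,\qquad Y^\Gamma=Y,\qquad\operatorname{tr}Y\le1,\qquad\operatorname{tr}Y'\le1.\tag{7}$$

This set is compact, convex and symmetric. It contains every unit product $w\otimes z\otimes v$, as one sees by taking $Y=ww^T\otimes vv^T$ and $Y'=zz^T$.

We will use the following known inequality.

**Theorem D.1 (Iterated noncommutative Khintchine inequality; see [3, Theorem 2.4])** *Let $A_{ii'}$, $1\le i,i'\le l$, be $d\times d$ matrices, and let $g,g'$ be independent standard Gaussian vectors. Then*

$$E\Big\|\sum_{i,i'}g_ig'_{i'}A_{ii'}\Big\|\le C\sigma\ln(d+l).$$

*Here $\sigma$ is the largest operator norm of the four block matrices obtained from $(A_{ii'})$ by attaching each of $i$ and $i'$ either to the row index or to the column index.*

**Claim D.3** *Every $X\in\mathcal T$ has $|X|\le1$. For every regular piece,*

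$$\mathrm{wid}(\psi(\mathcal T))\le\big(k\tau^2+CL\tau\big)^{1/2}.$$

**Proof:** Factor the matrix in (7), so that $Y=FF^T$, $Y'=F'F'^T$ and $X=FF'^T$ with $|F|,|F'|\le1$. This shows that $|X|\le1$.

Let $Z=\sum_ig_i\psi_i$. Then $\langle g,\psi(X)\rangle=\langle Z,X\rangle$, and

$$\langle Z,X\rangle^2=\langle Z^TF,F'\rangle^2\le\langle ZZ^T,Y\rangle\le\|E\,ZZ^T\|+\big\|(ZZ^T-E\,ZZ^T)^\Gamma\big\| .$$

The last step uses $Y=Y^\Gamma\succeq0$ and $\operatorname{tr}Y\le1$. The first term is $\|\Sigma_{13}\|\le k\tau^2$.

For the second term, let $Z'$ be an independent copy of $Z$. The tensors $Z_\pm=(Z\pm Z')/\sqrt2$ are again independent copies of $Z$, and $ZZ^T-Z'Z'^T=Z_+Z_-^T+Z_-Z_+^T$. By Jensen's inequality,

$$E\big\|(ZZ^T-E\,ZZ^T)^\Gamma\big\|\le2E\big\|(ZZ'^T)^\Gamma\big\| .$$

We apply Theorem D.1, with $d\le l^2$, to the matrices

$$(A_{ii'})_{(a,c'),(a',c)}=\sum_b\psi_{iabc}\,\psi_{i'a'bc'} .$$

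Write $[\text{rows};\text{columns}]$ for an arrangement of the array $\psi_{iabc}$ as a matrix. Multiplying such a matrix by its transpose shows that

$$\|[a;ibc]\|^2=\|\Sigma_1\|,\qquad\|[ab;ic]\|^2=\|\Sigma_{12}\|,\qquad\|[bc;ia]\|^2=\|\Sigma_{23}\| .$$

Each of the four block matrices is a product of two such arrangements, each tensored with an identity. The summed index $b$ is a column index in one factor and a row index in the other. This gives the following bounds.

| $i$ | $i'$ | first copy of $\psi$ | second copy of $\psi$ | bound on the norm |
|---|---|---|---|---|
| column | column | $[a;ibc]$ | $[bc';i'a']$ | $(\Vert\Sigma_1\Vert\,\Vert\Sigma_{23}\Vert)^{1/2}$ |
| row | row | $[ia;bc]$ | $[i'bc';a']$ | $(\Vert\Sigma_{23}\Vert\,\Vert\Sigma_1\Vert)^{1/2}$ |
| row | column | $[ia;bc]$ | $[bc';i'a']$ | $\Vert\Sigma_{23}\Vert$ |
| column | row | $[ab;ic]$ | $[i'c';a'b]$ | $\Vert\Sigma_{12}\Vert$ |

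By (2), we have $\|\Sigma_{23}\|\le d_1\tau^2\le\tau$, $\ \|\Sigma_1\|\|\Sigma_{23}\|\le2\tau^2$ and $\|\Sigma_{12}\|\le\tau$. Thus $\sigma\le\sqrt2\,\tau$, and

$$E\sup_{X\in\mathcal T}\langle Z,X\rangle^2\le k\tau^2+CL\tau .$$

The claim follows by taking square roots. □

### D.3 Bounding the Generalization Error

With $\mathcal V$, $B$ and the pieces of Claim D.2, define

$$\mathcal K=B\cdot\mathrm{conv}\Big(\bigcup_\psi\psi(\mathcal T)\Big)+\{e\in\mathbb R^l:|e|\le1/l\},$$

where each piece uses the set $\mathcal T$ of its own space. The set $\mathcal V+\mathcal K$ is closed, convex and symmetric, and it contains every $\mathbf G_t$. It therefore contains $\mathbf f_0$.

**The learner.**

1. Find $\tilde{\mathbf f}\in\mathcal V+\mathcal K$ minimizing $|\mathbf y-\tilde{\mathbf f}|^2$ to within $1/l$.
2. Return $\hat f\in\mathcal B\cap\mathrm{span}\{G_{x_i}\}$ minimizing $|\hat{\mathbf f}-\tilde{\mathbf f}|^2$ to within $1/l$.

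The first step amounts to minimizing $|\Pi_{\mathcal V^\perp}(\mathbf y-B\sum_\psi\psi(X_\psi)-e)|^2$. The constraints are $|e|\le1/l$ and one copy of (7) for each piece, with the two trace bounds replaced by a variable $s_\psi$, where $\sum s_\psi\le1$.

This is a convex program of polynomial size with a polynomially bounded feasible set. Within the subspace $Y_\psi=Y_\psi^\Gamma$, that set contains an explicit ball of inverse polynomial radius. Its center has $X_\psi=0$, $e=0$, equal $s_\psi$ summing to $1/2$, and small multiples of the identity for $Y_\psi,Y'_\psi$. The ellipsoid method therefore solves it in polynomial time. The second step is the same computation as in (1).

**Proof of Theorem 4.1(a):** For each piece, the function $g\mapsto\sup_{X\in\mathcal T}\langle g,\psi(X)\rangle$ is $\tau$-Lipschitz, because $\|\Sigma\|\le\tau^2$ and $|X|\le1$. By Gaussian concentration, the expected maximum over the $ClL^4$ pieces exceeds the largest expectation by at most $C\tau\sqrt L$. Claim D.3 then gives

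$$\mathrm{wid}(\mathcal K)\le CL^5\big(\sqrt{L\tau}+\tau\sqrt k\big)+l^{-1/2}.$$

By Claim C.1 and the choice of $\tau$,

$$E|\tilde{\mathbf f}-\mathbf f_0|^2\le CL^6\Big(\frac1{\tau^2l}+\sqrt{\frac\tau l}+\tau\sqrt{\frac kl}\Big)\le CL^6\big(l^{-3/5}+k^{1/3}l^{-2/3}\big).$$

The projection of $f_0$ on the span of the $G_{x_i}$ is feasible in the second step, and it agrees with $f_0$ on the sample. Hence $|\hat{\mathbf f}-\mathbf f_0|^2\le4|\tilde{\mathbf f}-\mathbf f_0|^2+2/l$. Claim B.1 completes the proof. □

### D.4 The Lower Bound for Polynomial Time

Suppose that a polynomial-time learner has $\mathrm{Err}(\lceil l^\alpha\rceil,l)\le l^{-3/5-\eta}$ for all large $l$. We construct a test that contradicts Conjecture 3.1.

**Definitions/Notations**

Fix an integer $p\ge\max\{3,1/\alpha\}$. Fix a rational $\gamma\in(0,1/10)$ so small that

$$\zeta=\tfrac52p-(3p+5)\gamma\qquad\text{satisfies}\qquad\zeta\,(\tfrac35+\eta)>\tfrac32p .$$

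Note that $\zeta>2p$. In this part $N\to\infty$, and implied constants may depend on $p$ and $\gamma$. Put

$$\kappa=\lfloor N^{1/2-\gamma}\rfloor,\quad D=\binom Np,\quad m=\binom\kappa p,\quad r=\lceil mN^{-2\gamma}\rceil,\quad\beta_0=2^{-p}e^{-p^2}\kappa^{-p/2}.$$

Let $\beta$ be a power of two in $[\beta_0/(8r),\,\beta_0/(2r)]$, and let $l=\lceil DN^{-\gamma}/\beta^2\rceil$. Then $\beta^2\asymp1/(r^2m)$ and $l\asymp N^\zeta$. Since $rD=O(N^{3p/2})$, we obtain

$$\frac{l\beta^2}D\asymp N^{-\gamma},\qquad\frac D{\beta^2}\,l^{-3/5-\eta}=o(rm).\tag{8}$$

For large $N$ the dimension $k=\lceil l^\alpha\rceil$ is at least $N$. We may therefore represent a set $S$ of vertices by its indicator vector $1_S\in\mathbb R^k$. The inputs will be $1_S$, with $S$ uniform among the $D$ sets of size $p$.

**Claim D.4** *For every set $A$ of $\kappa$ vertices there is a network $h_A\in\mathcal F$ with $p+1$ nodes such that, for $|S|=p$, the value $h_A(1_S)$ is $\beta_0$ if $S\subset A$ and $0$ otherwise.*

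**Proof:** For $s=0,\dots,p$, let $z_s=1+s/\sqrt\kappa$ and $t_s=(\ln z_s)1_A$. Then $|t_s|\le p$. With $j=|S\cap A|$,

$$e^{(p+|t_s|^2)/2}\,G(1_S-t_s)=z_s^{\,j}.$$

A difference of order $p$ annihilates polynomials of lower degree, so

$$\sum_{s=0}^p(-1)^{p-s}\binom ps z_s^{\,j}=\begin{cases}p!\,\kappa^{-p/2}&j=p,\\0&j<p.\end{cases}$$

The left side is the value at $1_S$ of a network whose absolute weights total at most $2^pe^{p^2}$. Divide it by $p!\,2^pe^{p^2}$. □

Given the hypergraph, draw $r-1$ independent uniform sets $A_2,\dots,A_r$ of $\kappa$ vertices. Under the planted hypothesis, call the unknown clique $A_1$. Define

$$\theta(S)=\beta\,\#\{a\ge2:S\subset A_a\},\qquad\nu(S)=\#\{a\ge1:S\subset A_a\}.$$

The function $\theta$ is known to us, and $\theta+\beta\le r\beta\le1/2$.

**Claim D.5** *In polynomial time one can generate $2l$ pairs $(S_i,y_i)$ whose joint law with the sets $A_a$ is within total variation $o(1)$ of the following. Given the sets, the pairs are independent, $S_i$ is uniform, and $y_i\in\{-1,1\}$. The conditional mean of $y_i$ is $\theta(S_i)$ under the null hypothesis and $\beta\nu(S_i)$ under the planted hypothesis.*

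**Proof:** Draw the $S_i$, and let $n_S$ be the number of occurrences of $S$. Since $l/D\ge N$ for large $N$, the Chernoff bound shows that, with probability $1-o(1)$, every $n_S$ is at most $4l/D$. Fix such a draw.

For a given $S$, let $\mu_0$ and $\mu_1$ be the laws of $n_S$ independent signs with means $\theta(S)$ and $\theta(S)+\beta$. Let $\Lambda=d\mu_1/d\mu_0$. Under $\mu_1$, the variable $\ln\Lambda$ is a sum of $n_S$ independent terms, each of absolute value at most $2\beta$ and mean at most $2\beta^2$. By (8), $n_S\beta^2=O(N^{-\gamma})$. Hoeffding's inequality therefore gives $\mu_1(\Lambda>2)\le\delta$, where $\delta=\exp(-\Omega(N^\gamma))$ uniformly in $S$.

Generate the labels at $S$ as follows.

- If $S$ is an edge, draw them from $\mu_1$.
- Otherwise draw from $\mu_0$ and accept with probability $(1-\Lambda/2)_+$. Repeat until acceptance, and use arbitrary labels after $N$ failures.

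Each trial succeeds with probability at least $1/2$, and an accepted draw has law proportional to $(2\mu_0-\mu_1)_+$. The signed measure $2\mu_0-\mu_1$ has total mass one, and its negative part has mass at most $\delta$. So in the second case the law of the labels is within $O(\delta+2^{-N})$ of $2\mu_0-\mu_1$.

If $S$ lies in the planted clique, its labels have law $\mu_1$. Otherwise $S$ is an edge with probability $1/2$, and the law of its labels is within $O(\delta+2^{-N})$ of $\frac12\mu_1+\frac12(2\mu_0-\mu_1)=\mu_0$. Given the clique, the edges are independent, so the total error is $O(D(\delta+2^{-N}))=o(1)$. □

From now on we may assume that the examples have exactly the law in Claim D.5. Run the learner on the first $l$ examples, and compute

$$\mathcal E=\{S:\hat f(1_S)\ge\beta/2\}.$$

**Claim D.6** *Under the planted hypothesis, with probability $1-o(1)$, we have $|\mathcal E|\le2rm$ and $\mathcal E$ contains at least $m/2$ of the $p$-subsets of $A_1$.*

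**Proof:** Given $A_1,\dots,A_r$, the regression function is $f_0=(\beta/\beta_0)\sum_ah_{A_a}$. It belongs to $\mathcal F$, and $f_0(1_S)=\beta\nu(S)$.

If $S\in\mathcal E$ and $\nu(S)=0$, the squared error at $1_S$ is at least $\beta^2/4$. If $S\notin\mathcal E$, it is at least $\beta^2\nu(S)/4$. Therefore

$$\#\{S\in\mathcal E:\nu(S)=0\}+\sum_{a=1}^r\#\{S\subset A_a:S\notin\mathcal E\}\le\frac{4D}{\beta^2}\|\hat f-f_0\|^2_{L^2(P)} .$$

By (8), the right side has expectation $o(rm)$. At most $rm$ sets have $\nu(S)>0$, so the first assertion follows from Markov's inequality.

The sets $A_1,\dots,A_r$ are independent and identically distributed. The learner sees only the examples, whose law is symmetric in these sets. Hence the $r$ terms of the sum have the same expectation, which must be $o(m)$. Markov's inequality gives the second assertion. □

**Proof of Theorem 4.1(b):** Use the remaining examples to compute

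$$T=\frac1l\sum_{i=l+1}^{2l}\big(y_i-\theta(S_i)\big)\,1\{S_i\in\mathcal E\}.$$

Declare that a clique is planted if $|\mathcal E|\le2rm$ and $T\ge\beta m/(4D)$.

Condition on the sets $A_a$ and on $\mathcal E$, with $|\mathcal E|\le2rm$. Under the null hypothesis, $T$ has mean zero. Under the planted hypothesis, on the event of Claim D.6, its mean is at least $\beta m/(2D)$. In both cases its variance is at most $8rm/(Dl)$. By Chebyshev's inequality and (8), the probability of a deviation of $\beta m/(4D)$ is at most

$$128\,\frac rm\cdot\frac D{l\beta^2}=O(N^{-\gamma}).$$

Both error probabilities thus tend to zero. Since $k$, $l$ and $D$ are polynomial in $N$, the test runs in polynomial time. This contradicts Conjecture 3.1. □

## E Proof of Theorem 4.2

### E.1 The Upper Bound

In view of (1), it suffices to show that least squares over $\mathcal F$, solved to accuracy $1/l$, has error at most $C(kL)^{1/3}l^{-2/3}$. We split the spectrum of the kernel matrix, as is customary for kernel classes [5].

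Let $\Phi$ be the map $f\mapsto\mathbf f$ on the Hilbert space of the kernel. Then $\Phi\Phi^*=(G(x_i-x_{i'})/l)_{i,i'}$ has trace one. Let $\mathcal V$ be the span of its eigenvectors with eigenvalue greater than $\vartheta=(klL)^{-1/3}$. We have $\dim\mathcal V\le1/\vartheta$, and $|\Pi_{\mathcal V^\perp}\mathbf G_t|\le\sqrt\vartheta$ for every $t$.

The function $G$ is 1-Lipschitz, and $|\mathbf G_t|\le1/l$ unless $t$ is within $\rho$ of an input. Hence the vectors $\mathbf G_t$ have a $1/l$-net consisting of $0$ and at most $l(1+2\rho l)^k$ of these vectors. For $\mathcal K=\{\Pi_{\mathcal V^\perp}\mathbf f:f\in\mathcal F\}$, the Gaussian maximal inequality gives

$$\mathrm{wid}(\mathcal K)\le C\sqrt{\vartheta kL}+l^{-1/2}.$$

Claims B.1 and C.1 bound the error by

$$C\Big(\frac1{\vartheta l}+\sqrt{\frac{\vartheta kL}l}+\frac Ll\Big)\le C(kL)^{1/3}l^{-2/3}.\qquad\square$$

### E.2 The Lower Bounds

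Both lower bounds rest on Assouad's argument.

**Claim E.1** *Let $x$ be uniform on $m$ points, and let $y\in\{-1,1\}$ have conditional mean $\beta\sigma_x$, where the $\sigma_x$ are independent uniform signs. If $\beta\le1/2$ and $l\beta^2\le m/4$, every learner has average error at least $\beta^2/3$.*

**Proof:** Changing one sign changes the law of the data by Kullback–Leibler divergence

$$\frac lm\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3l\beta^2}m\le\frac34 .$$

By Pinsker's inequality, the total variation distance is less than $2/3$. Since $(u-\beta)^2+(u+\beta)^2\ge2\beta^2$ for every $u$, the average squared error at the corresponding point is at least $\beta^2/3$. □

*Arbitrary learners.* Let $d=\min\{k,\lfloor\sqrt l\rfloor\}$ and $n=\lceil(l/d^2)^{1/3}\rceil$. Choose points $o_1,\dots,o_n$ far apart, and take the $m=nd$ inputs $o_a+e_j$ with $j\le d$. For signs $\sigma_{aj}$, put $t_a=d^{-1/2}\sum_j\sigma_{aj}e_j$ and

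$$f=\frac1{4n}\sum_a\big(G_{o_a+t_a}-G_{o_a-t_a}\big).$$

As the separation of the $o_a$ grows, $f(o_a+e_j)$ tends to $\beta\sigma_{aj}$, where $\beta=\sinh(d^{-1/2})/(2en)$. The kernel matrix of the inputs tends to an invertible block-diagonal matrix. So, for large enough separation, these values can be made exact for all choices of signs by adding Gaussians centered at the inputs, of total absolute weight at most $1/2$. The corrected functions lie in $\mathcal F$.

We have $1/(6n\sqrt d)\le\beta\le1/(4n\sqrt d)$ and $l/d^2\le n^3\le8l/d^2$. Claim E.1 applies and gives an error of at least $C^{-1}d^{1/3}l^{-2/3}$. This completes part (a).

*Linear learners.* We use the quadratic hull idea of Donoho, Liu and MacGibbon [11]. Let $x$ be uniform on $m=\lceil\sqrt l\rceil$ widely separated points, with labels in $\{-1,1\}$. Choose one point and one sign uniformly at random. Let $f_0$ equal $\pm1/2$ at that point and $0$ at the others. The correction above shows that these values are attained in $\mathcal F$.

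Since $y_i^2=1$, the average error of a linear learner depends on the law of $f_0$ only through the second moments $E[f_0(x)f_0(x')]$. These equal $1/(4m)$ for $x=x'$ and $0$ otherwise. The law in Claim E.1 with $\beta=1/(2\sqrt m)$ has the same second moments, and it satisfies $l\beta^2\le m/4$. The average error is therefore at least $1/(12m)$, which proves part (b). □
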